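\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}
\title{Exploiting Heavy Tails in Over-the-Air Machine Learning:
The Gain from Coding Under Infinite-Variance Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server and $N$ agents minimize a regularized, smooth, convex loss with $d$ parameters over a wireless multiple access channel. Heavy-tailed propagation is usually attributed to the interferers alone. Here it also governs the agents. Their channel gains are unknown, i.i.d.\ across agents and blocks of $L$ symbols, and have a positive mean and a power-law tail of index $\alpha\in(1,2)$. The additive interference is $\alpha$-stable with a fixed scale, the local gradients are bounded, and the downlink is noiseless. We give a protocol that reaches a normalized mean square error $\eps$ in
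\[
1+\min\Big\{\frac{1}{N^{2-2/\alpha}L^{2/\alpha-1}\,\eps},\ \frac NL\Big\}
\]
rounds of $d$ symbols, up to logarithmic factors and the condition number. The protocol locates the strongest agents of each block from a short sketch and has them withdraw their contribution. If $L=d$ or $L\ge\sqrt N$, no protocol, however nonlinear or interactive, improves on this expression by more than logarithmic factors. For other $L$ the same holds while the expression is at most $L$. Uncoded analog transmission of gradients, with any processing at the server, is bounded below by the same expression with $L=1$. For $L\le N$, small $\eps$ and a fixed condition number, it is therefore slower by a factor of at least $L^{2/\alpha-1}$, up to logarithms. This factor grows as the tail gets heavier.
\end{abstract}

\section{Introduction}
An edge server wants to minimize
\begin{equation}\label{eq:obj}
f(\bs w)=\frac{\gamma}{2}\|\bs w\|^2+\frac1N\sum_{n=1}^N f_n(\bs w),\qquad \bs w\in\R^d,
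\end{equation}
where $f_n$ is known only to agent $n$. In analog over-the-air training \cite{SC}, all agents transmit their gradients at once and the server descends along the superposition. Nobody estimates the channel. If the gains have a finite variance, they average out, and their contribution to the mean square error of a gradient is of order $1/N$.

Yang, Chen, Quek and Poor \cite{YCQP} observed that the interference in such a network is $\alpha$-stable. They analyzed the algorithm in that setting and called for methods that exploit heavy tails. In their model the agents invert their path loss, so only the interferers are heavy tailed. An agent that does not know its gain, however, is subject to the propagation law that makes the interference stable in the first place. In each block a few agents then drown out the rest. The squared fluctuation of the aggregated gradient rises from $1/N$ to $N^{2/\alpha-2}$, and the benefit of superposition disappears as $\alpha$ approaches $1$.

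We ask how much of this loss is unavoidable when the agents may use any code and any feedback. A polynomial part of it can be recovered. A heavy-tailed vector of gains is nearly sparse, so its dominant part can be learned from far fewer than $N$ pilots and corrected afterwards.

\subsection{Main Contributions}
Let the gains stay constant for $L$ symbols. The model of \cite{SC,YCQP} has $L=d$. For $\ell\ge1$ define
\begin{equation}\label{eq:Neff}
N_\ell=N^{2-2/\alpha}\,\ell^{\,2/\alpha-1},\qquad
\Phi_\ell(\eps)=1+\min\Big\{\frac1{N_\ell\,\eps},\frac N\ell\Big\}.
\end{equation}
The following results hold under the assumptions of Section II, up to logarithmic factors and for a fixed condition number.
\begin{itemize}
\item We construct a protocol that reaches error $\eps$ in $\Phi_L(\eps)$ rounds, for all $N$, $d$ and $L$ (Theorem~\ref{thm:up}). For $L\le N$, a round is thus worth $N_L$ agents, a weighted geometric mean of $N$ and $L$.
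\item We prove a matching lower bound for all protocols with feedback when $L=d$, when $L\ge\sqrt N$, or when $\Phi_L(\eps)\le L$ (Theorem~\ref{thm:low} and Corollary~\ref{cor}). For $L=d$ it holds even with unlimited transmit power.
\item We prove that uncoded transmission needs $\Phi_1(\eps)$ rounds whatever the value of $L$ (Theorem~\ref{thm:unc}). Clipping, momentum, scheduling and every other action of the server leave this bound in place.
\end{itemize}

\subsection{Prior Art}
Training without channel inversion was analyzed in \cite{SC} with Gaussian noise and in \cite{YCQP} with stable interference. Later work discusses the two effects of interference \cite{CYQ} and makes training robust by clipping \cite{MAC} or variance reduction \cite{ZL}. These works study particular algorithms, with the heavy tail in the additive noise or in the gradients. Heavy-tailed gains occur in composite fading models \cite{Yoo}, and their effect on multiuser diversity is studied in \cite{MEF}.

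Uncoded transmission is exactly optimal for a Gaussian sensor network \cite{Gas}. Lower bounds for arbitrary codes are known for estimation \cite{LBO} and convex optimization \cite{JMT,Jha} over Gaussian channels without fading. They are based on the capacity of the channel, and they show that analog schemes are close to optimal when the total signal-to-noise ratio is not large. We are not aware of a converse for over-the-air learning or averaging under infinite-variance gains, or of the quantity $N_L$ in this context.

We borrow several ideas. Strong agents are located with the CountSketch of \cite{CCF}, and treating heavy hitters separately is a known way of reducing variance in streaming algorithms \cite{KNPW}. That outdated channel knowledge is useful was shown in \cite{MT}, and retransmissions are used for over-the-air sums in \cite{HFF}. Decoding integer combinations comes from compute-and-forward \cite{NG}. The converse divides Gaussian noise among the transmitters, as \cite{Jha} does with equal shares, and uses the row reweighting of \cite{CLM}. Its new step is to take the noise from the fading of the other agents, one scale of the tail at a time, and to divide it adaptively.

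Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\preceq$ is the semidefinite order, and logarithms are natural. The letters $c$ and $C$, and the notation $O(\cdot)$, refer to positive constants that depend only on the laws of the gain and of the interference. Section II gives the model, Section III the protocol, and Section IV the lower bounds. Section V concludes, and the longer proofs are in the Appendix.

\section{System Model}
\subsection{Setting}
\begin{assumption}\label{as:f}
Each $f_n:\R^d\to\R$ is convex and $\lambda$-smooth, and $\|\nabla f_n\|\le G$.
\end{assumption}

The parameters $\gamma,\lambda,G>0$ are known, and $\kappa=1+\lambda/\gamma$ is the condition number. The minimizer $\bs w^*$ of \eqref{eq:obj} satisfies $\|\bs w^*\|\le G/\gamma$. The \emph{error} of a protocol with output $\hat{\bs w}$ is the supremum of $(\gamma/G)^2\,\E\|\hat{\bs w}-\bs w^*\|^2$ over all losses that satisfy Assumption~\ref{as:f}.

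\subsection{Over-the-Air Model Training}
A round consists of $d$ real symbols, divided into $d/L$ blocks of length $L$. Thus $K$ rounds contain $T=Kd/L$ blocks. In block $t$, agent $n$ sends $\bs s_{n,t}\in\R^L$ and the server receives
\begin{equation}\label{eq:ch}
\bs y_t=\sum_{n=1}^N h_{n,t}\,\bs s_{n,t}+\bs\xi_t .
\end{equation}
The laws of the gains $h_{n,t}$ and of the interference $\bs\xi_t$ are known. Their values are given to nobody.

\begin{definition}
In a \emph{protocol}, $\bs s_{n,t}$ is any measurable function of $f_n$, of $\bs y_1,\dots,\bs y_{t-1}$, and of a shared random variable $U$ that is independent of the channel. Each agent obeys the energy constraint $\sum_t\|\bs s_{n,t}\|^2\le Kd$. The output is any function of $U$ and $\bs y_1,\dots,\bs y_T$. The protocol is \emph{uncoded} if, in each round, agent $n$ sends the $d$ entries of $a_n\nabla f_n(\bs w)$ in order. Here the server chooses $\bs w$ and the scalars $a_n$ for that round from $U$ and the past outputs.
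\end{definition}

Let $K^*(\eps)\ge1$ be the least number of rounds with which some protocol has error at most $\eps$. Define $K^{\rm unc}(\eps)$ likewise for uncoded protocols.

\subsection{Heavy-Tailed Gains and Interference}
\begin{assumption}\label{as:h}
Fix $\alpha\in(1,2)$ and $\delta>0$. The entries of the $\bs\xi_t$ are i.i.d.\ with characteristic function $e^{-|\delta\omega|^\alpha}$. Independently of them, the gains are i.i.d.\ copies of a variable $h$ with mean $\mu>0$ such that
\begin{itemize}
\item[(a)] $\PP(|h|>x)\le Cx^{-\alpha}$ for all $x>0$;
\item[(b)] for some $x_0>0$, $h$ has a density of at least $cx^{-1-\alpha}$ on $[x_0,\infty)$.
\end{itemize}
\end{assumption}

The protocol uses only (a). We often use two consequences of (a):
\begin{equation}\label{eq:trunc}
\E[h^2\one\{|h|\le x\}]\le Cx^{2-\alpha},\qquad \E[|h|\one\{|h|>x\}]\le Cx^{1-\alpha}.
\end{equation}

\begin{remark}
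Let an agent be uniformly located in a disc around the server, at distance $r$, with path-loss exponent $\eta\in(2,4)$. Its amplitude gain $r^{-\eta/2}$, with or without a Rayleigh factor, satisfies (a) and (b) with $\alpha=4/\eta$. A Poisson field of interferers produces stable interference of the same index \cite{WPS}. As in \cite{SC,YCQP}, we assume a positive mean and independence across blocks. Unlike \cite{YCQP}, we fix the scale of the interference relative to a single agent.
\end{remark}

\section{Convergence Analysis}
\subsection{Preliminaries}
Fix $\eps\in(0,1/2)$ and put $\Lambda=\log(2Nd\kappa/\eps)$. ``With high probability'' (w.h.p.) means outside an event of probability $e^{-C'\Lambda}$, where $C'$ can be made as large as needed by adjusting the constants. All procedures have a fixed length that is polynomial in $e^\Lambda$, so one union bound covers all such events.

A \emph{slot} consists of an odd number $O(\Lambda)$ of symbols of one block. On these symbols each agent repeats one value, and the server takes the median. Since the gains are constant in the block, the slot returns the superposition plus a median of interference samples. By Hoeffding's inequality this median lies in $[-1,1]$ w.h.p. We replace it by zero when it does not, which w.h.p.\ changes nothing. The slot noises are then i.i.d., symmetric and bounded by $1$.

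Suppose that $L\ge C_0\Lambda^3$ for a large constant $C_0$, and put $k=\lfloor cL/\Lambda^2\rfloor$. Then $k\ge C\Lambda$, and a block holds $C\Lambda k$ slots. Shorter blocks are treated at the end of Appendix~B. The first lemma shows that $k$ agents can be summed exactly in spite of the heavy tail.

\begin{lemma}\label{lem:exact}
Let a publicly known set of at most $k$ agents hold vectors $\bs u_n\in\mathbb Z^k$ with entries of size $e^{O(\Lambda)}$. The server can obtain $\sum_n\bs u_n$ w.h.p.\ in $O(\Lambda^3)$ blocks, in each of which every agent spends energy $O(\Lambda^2L)$.
\end{lemma}
\begin{IEEEproof}See Appendix~A.\end{IEEEproof}

\subsection{Convergence Rate of Sketch and Withdraw}
The server runs gradient descent. Each gradient is cut into chunks of $k$ coordinates, and a chunk $\bs x_n\in\R^k$ is aggregated by repeating the following two steps.
\begin{itemize}
\item[(S)] \emph{Sketch.} In a single block, every agent sends $\bs x_n$ on $k$ slots, the number $1$ on one more slot, and a sparse random pilot on $O(\Lambda k)$ further slots. The pilots give estimates $\hat h_n$, and the agents with large $|\hat h_n|$ form a set $F$.
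\item[(W)] \emph{Withdraw.} The agents in $F$ deliver $\sum_{n\in F}\hat h_n\bs x_n$ by Lemma~\ref{lem:exact}, and the server subtracts this vector from what it received.
\end{itemize}
For very small $\eps$ it is cheaper to apply Lemma~\ref{lem:exact} to all agents, $k$ at a time.

\begin{theorem}\label{thm:up}
Under Assumptions~\ref{as:f} and~\ref{as:h}, for all $N$, $d$, $L$ and $\eps\in(0,1/2)$,
\[
K^*(\eps)\le C\kappa\Lambda^{10}\,\Phi_L(\eps).
\]
\end{theorem}
\begin{IEEEproof}See Appendix~B.\end{IEEEproof}

\begin{remark}
The $j$th largest gain is about $(N/j)^{1/\alpha}$. Withdrawing the $L$ largest leaves a noise power of about $\sum_{j>L}(N/j)^{2/\alpha}$, which is of order $N^2/N_L$ for $L\ll N$. The signal power is of order $N^2$. For path-loss exponent $3$ we have $\alpha=4/3$, and a round is worth $\sqrt{NL}$ agents instead of $\sqrt N$.
\end{remark}

\section{Lower Bounds}
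We reveal the data of most agents to the server, so that their fading becomes noise with a known law. This noise is then divided among the remaining agents, each of which is observed separately through its share. Separate observations keep the agents independent. If they also reveal little, the posterior variances add up to a large error.

\subsection{Preliminaries}
\begin{lemma}\label{lem:chern}
Let $Y_i$ be independent random $L\times L$ matrices with $0\preceq Y_i\preceq\Gamma$, where $\Gamma\succ0$ is fixed. With probability at least $1-2Le^{-x}$,
\[
\tfrac12\textstyle\sum_i\E Y_i-x\Gamma\preceq\sum_iY_i\preceq2\sum_i\E Y_i+x\Gamma .
\]
\end{lemma}
\begin{IEEEproof}
We may take $\Gamma=I$. We use two inequalities from \cite{Tropp}. For fixed symmetric $H$ and independent symmetric $X_i$, one has $\E\operatorname{tr}\exp(H+\sum X_i)\le\operatorname{tr}\exp(H+\sum\log\E e^{X_i})$. Also, $\log\E e^{\pm Y_i}\preceq(e^{\pm1}-1)\E Y_i$. Together they give $\E\operatorname{tr}\exp\sum_i(\pm Y_i-(e^{\pm1}-1)\E Y_i)\le L$. Apply Markov's inequality.
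\end{IEEEproof}

The next lemma is a two-level form of the reweighting theorem of \cite{CLM}.

\begin{lemma}\label{lem:rew}
Let finitely many vectors $\bs s_n\in\R^L$ span at most $\ell$ dimensions. Let their indices be partitioned into clusters $\mathcal C_i$, and let $\tau,\tau',\eta>0$. There are weights $a_n\in(0,1]$ such that, with $\Gamma=\eta I+\sum_na_n\bs s_n\bs s_n\T$,
\[
a_n\bs s_n\bs s_n\T\preceq\tau\Gamma\quad\text{for all }n,\qquad
\sum_{n\in\mathcal C_i}a_n\bs s_n\bs s_n\T\preceq\tau'\Gamma\quad\text{for all }i.
\]
Moreover, one can mark at most $\ell/\tau$ indices and at most $\ell/\tau'$ clusters so that $a_n=1$ for every unmarked index in an unmarked cluster.
\end{lemma}
\begin{IEEEproof}
Put $a_n=e^{-u_n-v_i}$ for $n\in\mathcal C_i$, and minimize $\log\det\Gamma+\tau\sum u_n+\tau'\sum v_i$ over $u,v\ge0$. This function is continuous and coercive. At a minimizer, let $l_n=a_n\bs s_n\T\Gamma^{-1}\bs s_n$. The first-order conditions give $l_n\le\tau$, with equality if $u_n>0$, and $\sum_{n\in\mathcal C_i}l_n\le\tau'$, with equality if $v_i>0$. Mark these indices and clusters. The claims follow from $\sum l_n\le\ell$ and $a_n\bs s_n\bs s_n\T\preceq l_n\Gamma$.
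\end{IEEEproof}

The key lemma concerns a Gaussian channel with feedback. Let $\bs\theta_1,\dots,\bs\theta_m$ be independent and uniform on $\{\pm1\}^b$. Given these vectors and the past, let
\begin{equation}\label{eq:gmac}
\bs y_t\sim\mathcal N\Big(\bs m_t+\sum_i\bs g_{i,t}(\bs\theta_i),\ \Sigma_t\Big),\qquad t=1,\dots,T,
\end{equation}
where $\bs m_t\in\R^L$, $\Sigma_t\succ0$ and the maps $\bs g_{i,t}$ are determined by the past outputs.

\begin{lemma}\label{lem:split}
Let $\Lambda\ge10$, $m\le e^\Lambda$ and $L\le e^{\Lambda/20}$. Suppose that the costs $\rho_{i,t}\in[e^{-\Lambda},\infty]$ are functions of $\bs\theta_1,\dots,\bs\theta_m$ and $\bs y_1,\dots,\bs y_{t-1}$, and that almost surely
\begin{equation}\label{eq:cover}
\sum_i\rho_{i,t}^{-1}\,\bs g_{i,t}(\bs\theta_i)\bs g_{i,t}(\bs\theta_i)\T\preceq\Sigma_t .
\end{equation}
Put $S_i=\sum_t\E\min(1,\rho_{i,t})$. Then every estimator of $\sum_i\bs\theta_i$ has mean square error at least
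\begin{itemize}
\item[(a)] $\frac34\sum_i(1-64S_i)$, if $b=1$;
\item[(b)] $\sum_i(b-C\Lambda T-C\Lambda LS_i)$, if always $\bs g_{i,t}\T\Sigma_t^{-1}\bs g_{i,t}\le e^{2\Lambda}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~C.\end{IEEEproof}

Condition \eqref{eq:cover} involves only the signals that are actually sent, and the costs may depend on everyone's data. This is what allows arbitrary encoders.

\subsection{Analysis of General and Uncoded Protocols}
Let Assumptions~\ref{as:f} and~\ref{as:h} hold, and put $\Lambda_K=20\log(2NKd)$.

\begin{theorem}\label{thm:low}
Suppose that $K\le cN/(L\Lambda_K^5)$, and that either $L=d$ or $K\le cL/\Lambda_K$. Then every protocol with $K$ rounds has error at least
\[
\frac{c}{\Lambda_K^5}\cdot\frac1{N^{2-2/\alpha}L^{2/\alpha-1}K}.
\]
If $L=d$, this remains true without the energy constraint.
\end{theorem}

\begin{theorem}\label{thm:unc}
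For every $L$ and every $K\le cN/\Lambda_K^5$, an uncoded protocol with $K$ rounds has error at least $c/(\Lambda_K^5N^{2-2/\alpha}K)$.
\end{theorem}
\begin{IEEEproof}[Proof of Theorems~\ref{thm:low} and~\ref{thm:unc}]
See Appendix~D.
\end{IEEEproof}

\begin{corollary}\label{cor}
Let $\eps\in(0,1/2)$ and $\Lambda=\log(2Nd\kappa/\eps)$. If $L=d$, or $L\ge\sqrt N$, or $\Phi_L(\eps)\le L$, then
\[
c\Lambda^{-5}\Phi_L(\eps)\le K^*(\eps)\le C\kappa\Lambda^{10}\Phi_L(\eps).
\]
For every $L$ we have $K^{\rm unc}(\eps)\ge c\Lambda^{-5}\Phi_1(\eps)$. If $L\le N$ and $\eps\le1/N_L$, then
\[
K^{\rm unc}(\eps)\ge c\,\kappa^{-1}\Lambda^{-15}\,L^{2/\alpha-1}K^*(\eps).
\]
\end{corollary}
\begin{IEEEproof}
Let $K=K^*(\eps)\ge1$. For the lower bound we may assume that $K\le N$, so that $\Lambda_K\le40\Lambda$. In the second and third cases, $\Phi_L(\eps)\le2L$. Hence the bound holds if a hypothesis of Theorem~\ref{thm:low} fails, and otherwise it follows from that theorem. The uncoded bound follows in the same way from Theorem~\ref{thm:unc}. Finally, $L\le N$ and $\eps\le1/N_L$ imply that $\Phi_1(\eps)\ge L^{2/\alpha-1}\Phi_L(\eps)/2$.
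\end{IEEEproof}

\begin{remark}
Relative to finite-variance fading, uncoded training loses a factor $N^{2/\alpha-1}$. In the range of Theorem~\ref{thm:low}, and up to logarithms, this loss has two parts. The factor $L^{2/\alpha-1}$ is caused by the scheme. The factor $(N/L)^{2/\alpha-1}$ is caused by the channel and cannot be removed.
\end{remark}

\section{Conclusion}
For gains with a power-law tail of index $\alpha\in(1,2)$ and a fixed condition number, we have determined the round complexity of over-the-air learning up to logarithmic factors, when $L=d$ or $L\ge\sqrt N$. The heavy tail concentrates the damage in a few agents, which can be found and corrected after they have transmitted. Uncoded schemes cannot use this structure. The following questions remain open.
\begin{itemize}
\item \textit{Is the protocol also optimal for short blocks?} If $L<\min(d,\sqrt N)$, our converse stops at about $L$ rounds. We do not prove optimality beyond that point.
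\item \textit{How small can the overhead be made?} Our logarithmic factors are large. The results concern scaling, and we claim no gain at present network sizes.
\item \textit{What changes with memory or several antennas?} Both would give the server further ways to isolate the strongest agents.
\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:exact}}
\emph{Step 1: an integer combination.} Suppose first that the agents hold vectors $\bs x_n\in\{-1,0,1\}^k$. Let $J$ and then $A$ be large multiples of $\Lambda$. Since $\E|1-\beta h|=1-\beta\mu+o(\beta)$ as $\beta\downarrow0$, we can fix $\beta>0$ with $\E|1-\beta h|\le1-\beta\mu/2$.

Put $r_{n,0}=1$. In block $j=1,\dots,J$, agent $n$ sends $A\sqrt k$ on a pilot slot of its own, and $Ar_{n,j-1}\bs x_n$ on $k$ common slots. The pilot makes $\hat h_{n,j}=h_{n,j}+\zeta_{n,j}/(A\sqrt k)$ public, where $\zeta_{n,j}$ is the slot noise. As $A\ge4/\mu$, we have $\varrho:=\E|1-\beta\hat h_{n,j}|\le1-\beta\mu/4$. Everyone computes the decomposition
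\begin{equation}\label{eq:frac}
r_{n,j-1}(1-\beta\hat h_{n,j})=m_{n,j}+r_{n,j},
\end{equation}
where $m_{n,j}$ is the left side rounded toward zero to an integer. Thus $|r_{n,j}|\le1$, which gives the energy bound.

The two terms on the right of \eqref{eq:frac} have the same sign, so
\[
\E|m_{n,j}|+\E|r_{n,j}|=\varrho\,\E|r_{n,j-1}|.
\]
This gives $\E|r_{n,J}|\le\varrho^J$. Summing it over $j$ shows that the public integer $a_n=1-\sum_jm_{n,j}$ satisfies
\begin{equation}\label{eq:a}
\E|1-a_n|\le\varrho .
\end{equation}
Summing \eqref{eq:frac} gives $\sum_j\beta\hat h_{n,j}r_{n,j-1}=a_n-r_{n,J}$. The server adds up the common slots and multiplies by $\beta/A$. With $\bs\zeta'_j$ denoting the noise on those slots, it obtains
\[
\sum_na_n\bs x_n-\sum_nr_{n,J}\bs x_n
+\frac\beta A\sum_j\Big(\bs\zeta_j'-\frac1{\sqrt k}\sum_nr_{n,j-1}\zeta_{n,j}\bs x_n\Big).
\]
By Markov's inequality, all entries of the second term have size below $1/4$ w.h.p. Each entry of the third term is a martingale whose squared increment bounds sum to at most $2\beta^2J/A^2$. By Azuma's inequality it also has size below $1/4$ w.h.p. Rounding therefore gives $\sum_na_n\bs x_n$ exactly.

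\emph{Step 2: the sum.} Write $\bs u_n=\sum_{q<Q}2^q\bs x_{n,q}$, where every binary digit carries the sign of its entry. Apply Step 1 to each digit. The server adds $\sum_{n,q}2^qa_{n,q}\bs x_{n,q}$ to a running total, and agent $n$ replaces $\bs u_n$ by the integer vector
\[
\bs u_n'=\sum_q2^q(1-a_{n,q})\bs x_{n,q}.
\]
The running total plus the sum of the agents' vectors is unchanged. By \eqref{eq:a}, $\E[\|\bs u_n'\|_1\mid\bs u_n]\le\varrho\|\bs u_n\|_1$. Repeat this pass $O(\Lambda)$ times. By Markov's inequality, w.h.p.\ $Q=O(\Lambda)$ digits suffice in every pass, and all vectors are zero at the end. An agent whose vector does not fit in $Q$ digits replaces it by zero. The number of blocks is $O(\Lambda QJ)=O(\Lambda^3)$.

\section{Proof of Theorem~\ref{thm:up}}
\emph{Step 1: reduction to averaging.} The map $\bs w\mapsto\bs w-\nabla f(\bs w)/(\gamma+\lambda)$ is a contraction with factor $1-1/\kappa$. Start at zero, and suppose that each average gradient is estimated with conditional mean square error at most $\eps G^2/4$. By Minkowski's inequality, the normalized root mean square errors satisfy $E_0\le1$ and
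\[
E_{i+1}\le(1-1/\kappa)E_i+\sqrt\eps/(2\kappa).
\]
After $\lceil\kappa\Lambda\rceil$ iterations the error is at most $\eps$.

Put $\bs x_n=\sqrt d\,\nabla f_n(\bs w)/G$, so that $\|\bs x_n\|^2\le d$. It remains to estimate the mean $\bar{\bs x}$ with mean square error $\eps d/4$ in $C\Lambda^9\Phi_L(\eps)$ rounds. The estimate is projected onto the ball of radius $\sqrt d$, so that events excluded w.h.p.\ contribute at most $\eps d/8$. In Steps 2--4, $L\ge C_0\Lambda^3$.

\emph{Step 2: exact aggregation.} Quantize the entries with step $\sqrt\eps/4$. Apply Lemma~\ref{lem:exact} to each of $\lceil N/k\rceil$ groups and $\lceil d/k\rceil$ chunks. One group takes $O(\Lambda^3L/k)=O(\Lambda^5)$ rounds. Adding silent rounds to meet the energy constraint makes this $O(\Lambda^7)$. The total is $O(\Lambda^9(1+N/L))$ rounds.

This suffices if $N\le CL$. It also suffices if $N>L$ and $\eps\le C/N^2$, because then $N_L\le N$ and $\Phi_L(\eps)\ge cN/L$. In Steps 3 and 4 we may therefore assume that $N/k$ and $\eps N^2$ exceed large constants.

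\emph{Step 3: one sketch.} Let $H=(C_1N/k)^{1/\alpha}$, where $C_1\ge1$ is chosen so that $N\PP(|h|>H)\le k/100$. Call agent $n$ \emph{strong} if $|h_n|>H$, and \emph{weak} otherwise. By \eqref{eq:trunc}, Bernstein's inequality and $k\ge C\Lambda$, w.h.p.\ there are at most $k/20$ strong agents and
\begin{equation}\label{eq:weak}
\sum_{n\text{ weak}}h_n^2\le CkH^2,\qquad\Big|\sum_{n\text{ weak}}h_n-N\mu\Big|\le CkH .
\end{equation}
Also $\max_n|h_n|\le e^{O(\Lambda)}$ w.h.p.

The pilot has $O(\Lambda)$ rows of $k$ slots. In every row, each agent draws a uniform slot and a uniform sign from $U$, all independently, and sends the sign on that slot. Let $\hat h_n$ be the median, over the rows, of the agent's sign times the output of its slot.

Condition on gains with the above properties. In a given row, another strong agent shares the slot with probability at most $1/20$. The other weak agents and the slot noise contribute a centered term of variance at most $CH^2$. So the row estimates $h_n$ within $C_2H$ with probability at least $9/10$. Hence w.h.p.\ $|\hat h_n-h_n|\le C_2H$ for all $n$.

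Put $F=\{n:|\hat h_n|>(C_2+1)H\}$ and $e_n=h_n-\hat h_n\one\{n\in F\}$. W.h.p.\ all members of $F$ are strong, $e_n=h_n$ for weak agents, and $|e_n|\le(2C_2+1)H$ for all agents. The ratio $kH/N=C(k/N)^{1-1/\alpha}$ is small. By \eqref{eq:weak}, the event
\[
\mathcal E=\Big\{\sum_ne_n^2\le CkH^2,\quad\sum_ne_n\ge N\mu/2\Big\}
\]
therefore holds w.h.p.

In step (W), the agents in $F$ round $k\hat h_n\bs x_n$ to integers on the current chunk and use Lemma~\ref{lem:exact}. They stay silent if $|F|>k$. After the subtraction, w.h.p.\ the server knows a vector $\bs Y$ whose entries are within $2$ of those of $\sum_ne_n\bs x_n$. From the slot on which everyone sent $1$, it also knows a number $D$ within $1$ of $\sum_ne_n$.

\emph{Step 4: averaging.} The vector $(e_n)$ is exchangeable, and $\mathcal E$ is invariant under permutations. Fix a coordinate $l$, and put $Z_l=\one_{\mathcal E}\sum_ne_n(x_{n,l}-\bar x_l)$. Since the numbers $x_{n,l}-\bar x_l$ sum to zero, $\E Z_l=0$ and
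\[
\E Z_l^2=\E[\one_{\mathcal E}(e_1^2-e_1e_2)]\sum_n(x_{n,l}-\bar x_l)^2\le\frac{CkH^2}N\sum_nx_{n,l}^2 .
\]
Repeat (S) and (W) independently $M$ times for each chunk, and output $\sum\bs Y/\sum D$. W.h.p.\ the denominator is at least $MN\mu/4$, and $\sum(Y_l-\bar x_lD)$ is within $M(2+|\bar x_l|)$ of a sum of $M$ independent copies of $Z_l$. Summing over all coordinates bounds the mean square error on this event by
\[
Cd\Big(\frac{kH^2}{MN^2}+\frac1{N^2}\Big)\le Cd\Big(\frac{\Lambda^2}{MN_L}+\frac1{N^2}\Big).
\]
For $M=\lceil C\Lambda^2/(N_L\eps)\rceil$ this is at most $\eps d/8$. One repetition over all chunks takes $O(\Lambda^7)$ rounds, as in Step 2. The energy of its sketch blocks, $O(\Lambda^2d)$ per agent, fits in that budget. The total is $O(\Lambda^9(1+1/(N_L\eps)))$ rounds. Use the shorter of this procedure and Step 2.

\emph{Step 5: short blocks.} Let $L<C_0\Lambda^3$, and use one symbol per block. Suppose that $n$ agents each send a fixed bit in $M\ge C\Lambda$ blocks. We claim that the server finds the number $S$ of ones within $Cn^{1/\alpha}\sqrt{\Lambda/M}$ w.h.p.

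Truncation at a large multiple of $n^{1/\alpha}$, \eqref{eq:trunc} and Chebyshev's inequality show that $|y-\mu S|\le Cn^{1/\alpha}$ with probability at least $9/10$. The median of the outputs thus locates $S$ within $Cn^{1/\alpha}$ w.h.p. Next take $\omega=cn^{-1/\alpha}$. By \eqref{eq:trunc},
\[
\chi:=\E e^{\mathrm i\omega h}=1+\mathrm i\mu\omega+O(\omega^\alpha).
\]
For small $c$, we get $\arg\chi\in[\mu\omega/2,2\mu\omega]$, and $\E e^{\mathrm i\omega y}=\chi^Se^{-(\delta\omega)^\alpha}$ has modulus at least $1/4$. By Hoeffding's inequality, the sample mean of $e^{\mathrm i\omega y}$ gives $S\arg\chi$ modulo $2\pi$ within $C\sqrt{\Lambda/M}$ w.h.p. For small $c$, the first estimate resolves the multiple of $2\pi$. This proves the claim.

Apply a common uniformly random rotation to the $\bs x_n$. W.h.p.\ all entries are then $O(\sqrt\Lambda)$. Shift them to be nonnegative and expand them in $O(\Lambda)$ binary digits. Applying the claim to each digit with $n=N$ gives every entry of the rotated mean within $C\Lambda N^{1/\alpha-1}/\sqrt M+\sqrt\eps/8$. Since $N_L/N_1\le C\Lambda^3$, it suffices to take $M=C\Lambda^5(1+1/(N_L\eps))$. This uses $O(L\Lambda M)=O(\Lambda^4M)$ rounds.

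Alternatively, the claim with $n=1$ and $M=C\Lambda$ recovers each digit of each agent exactly. This uses $O(NL\Lambda^2)=O(\Lambda^8N/L)$ rounds. The shorter of the two procedures meets the requirement of Step 1.

\section{Proof of Lemma~\ref{lem:split}}
We generate the noise in \eqref{eq:gmac} as a sum of independent Gaussian shares, one for each $i$, and a remainder. The covariances of the shares will sum to at most $\Sigma_t$, so the joint law of the data and the outputs is unchanged. The estimator is given a \emph{record} that determines the outputs. Each new entry of the record depends on at most one $\bs\theta_i$, on the earlier record and on fresh noise. The $\bs\theta_i$ therefore remain independent given the record.

Fix a block, drop its index, and condition on the current record. Put
\[
\bar\rho_i(\bs x)=\E[\min(1,\rho_i)\mid\bs\theta_i=\bs x],\qquad
B_i(\bs x)=\frac{\one\{\bar\rho_i(\bs x)<1/2\}}{4\bar\rho_i(\bs x)}\,\bs g_i(\bs x)\bs g_i(\bs x)\T .
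\]
If $\bar\rho_i(\bs x)<1/2$, Markov's inequality gives $\rho_i\le2\bar\rho_i(\bs x)$ with conditional probability at least $1/2$. Hence $\E[\rho_i^{-1}\mid\bs\theta_i=\bs x]\ge1/(4\bar\rho_i(\bs x))$. Taking conditional expectations in \eqref{eq:cover} yields
\begin{equation}\label{eq:B}
B_i(\bs\theta_i)\preceq\Sigma,\qquad\sum_i\E B_i(\bs\theta_i)\preceq\Sigma .
\end{equation}

\emph{Part (a).} Let $\pi_i$ be the posterior law of $\theta_i$. For each $i$ and $x=\pm1$, add $\one\{\theta_i=x\}+Z_{i,x}$ to the record. Here $Z_{i,x}$ is centered Gaussian, with variance $\pi_i(x)/(4\bar\rho_i(x))$ if $\bar\rho_i(x)<1/2$ and zero otherwise. Multiplying by $\bs g_i(x)$ and summing over $x$ gives $\bs g_i(\theta_i)$ plus a share with covariance $\E B_i(\theta_i)$. These shares are admissible by \eqref{eq:B}. Add the remainder to the record as well.

Suppose that $\pi_i(1)\in[1/4,3/4]$, and let $\Delta$ be its increment. If both $\bar\rho_i(\pm1)<1/2$, the capacity bound for Gaussian channels shows that the information gained about $\theta_i$ is at most
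\[
\sum_x\frac1{8\operatorname{Var}Z_{i,x}}\le2\sum_x\bar\rho_i(x).
\]
Pinsker's inequality then gives $\E\Delta^2\le\sum_x\bar\rho_i(x)$. Otherwise this bound follows from $\E\Delta^2\le1/4$. In either case, $\E\Delta^2\le4\E\min(1,\rho_i)$.

The martingale $\pi_i(1)$ starts at $1/2$. Stopped when it leaves $[1/4,3/4]$, it has variance at most $4S_i$. It therefore leaves with probability at most $64S_i$. If it never leaves, the final posterior variance of $\theta_i$ is at least $3/4$. The posterior variances add by independence, which proves (a).

\emph{Part (b).} First add to the record the integers $\nu_i$ defined by $2^{-\nu_i}\le\bar\rho_i(\bs\theta_i)<2^{1-\nu_i}$. Each takes at most $3\Lambda$ values, and so reveals at most $\Lambda$ nats about $\bs\theta_i$.

The matrices $Q_i=\E[B_i(\bs\theta_i)\mid\nu_i]$ are independent. By \eqref{eq:B} and Lemma~\ref{lem:chern}, $\sum_iQ_i\preceq2\Lambda\Sigma$ except with probability $2Le^{-\Lambda}$. The exceptional event is visible from the record, and on it we reset every $Q_i$ to zero. Give index $i$ a share with covariance
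\[
W_i=\frac{Q_i}{4\Lambda}+\frac{\Sigma}{2m}.
\]
These covariances sum to at most $\Sigma$. Add to the record each $\bs g_i(\bs\theta_i)$ plus its share, and the remainder.

Put $M_i=\E[\bs g_i\bs g_i\T\mid\nu_i]$. The information that these entries give about $\bs\theta_i$ is at most $\frac12\log\det(I+W_i^{-1}M_i)$. This is always at most $\frac L2\log(1+2me^{2\Lambda})\le C\Lambda L$. If $\nu_i\ge2$ and there was no reset, then $W_i\succeq2^{\nu_i}M_i/(32\Lambda)$, and the bound is at most $16\Lambda L2^{-\nu_i}$. If $\nu_i\le1$, then $\bar\rho_i(\bs\theta_i)\ge1/2$. So without a reset the information is at most $C\Lambda L\bar\rho_i(\bs\theta_i)$. Resets add at most $C\Lambda L^2e^{-\Lambda}\le C$ in expectation.

By the chain rule, the mutual information $I_i$ between $\bs\theta_i$ and the final record is at most $C\Lambda T+C\Lambda LS_i$. The $b$ signs in $\bs\theta_i$ are initially independent, so their separate mutual informations with the record sum to at most $I_i$. By Pinsker's inequality, their expected posterior variances sum to at least $b-2I_i$. Summing over $i$ proves (b).

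\section{Proof of Theorems~\ref{thm:low} and~\ref{thm:unc}}
In this appendix $\Lambda=\Lambda_K$. Put $\ell=L$ for Theorem~\ref{thm:low} and $\ell=1$ for Theorem~\ref{thm:unc}. In both cases $K\le cN/(\ell\Lambda^5)$, so $N$ is large and $\ell\le N_\ell\le N$. We may project the output onto the ball of radius $G/\gamma$. The normalized squared error is then at most $4$.

\emph{Step 1: Gaussian components of the channel.} Let $J=\lceil\alpha^{-1}\log_2(N/\ell)\rceil$, so that $J+1\le\Lambda$. For $j=0,\dots,J$, let $\phi_j$ be the normal density with variance $\sigma_j^2=x_0^24^j/(8\Lambda)$, centered at the midpoint of $\mathcal I_j=[x_02^j,x_02^{j+1})$. It has mass at most $2e^{-\Lambda}$ outside $\mathcal I_j$.

Put $q_j=c2^{-j\alpha}\Lambda^{-1/2}$. By Assumption~\ref{as:h}(b), the law of $h$ dominates $\sum_jq_j\phi_j\one_{\mathcal I_j}$. Let $P_0$ be the difference, normalized to be a probability measure. Replace the law of $h$ by
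\[
\sum_jq_j\phi_j+\Big(1-\sum_jq_j\Big)P_0 .
\]
This moves the law by at most $2e^{-\Lambda}$ in total variation. By coupling all gains, it moves the error by at most $8NTe^{-\Lambda}\le N^{-19}$. The new law still satisfies Assumption~\ref{as:h}(a), because its Gaussian part has tail at most $\sum_j2^{-j\alpha}\min(1,C4^j/x^2)\le Cx^{-\alpha}$. A gain drawn from $\phi_j$ is said to have \emph{label} $j$.

Each interference sample is centered Gaussian given a positive random variance, and these variances are i.i.d.\ \cite{ST}. Let $D_t$ be the diagonal matrix of the variances in block $t$.

\emph{Step 2: the instances.} For a small constant $c_0$, put
\[
x=\frac{c_0N}{\Lambda^5KN_\ell},\qquad
(r,p)=\begin{cases}(1,x)&\text{if }x\le1/2,\\(\lfloor2x\rfloor,1/2)&\text{otherwise.}\end{cases}
\]
Form $m=\lfloor N/r\rfloor\ge N/(2r)$ clusters $\mathcal C_i$ of $r$ agents each. If the constant in the theorems is at most $c_0$, then
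\begin{equation}\label{eq:par}
x,\,p\ge\frac1N,\qquad \frac x2\le rp\le x,\qquad
\frac{\Lambda^5K(pN_\ell+\ell)}{m}\le6c_0 .
\end{equation}
For the last inequality, use $K\ell\Lambda^5\le c_0N$ if $r=1$, and $\ell\le2pN_\ell$ otherwise.

The agents of $\mathcal C_i$ hold the loss $-G\langle\bs v(\bs\theta_i),\bs w\rangle$, with independent uniform $\bs\theta_i\in\{\pm1\}^b$. The remaining agents hold the zero loss. The unit vector $\bs v(\bs\theta)$ is chosen as follows.
\begin{itemize}
\item[(A)] For Theorem~\ref{thm:low} with $L=d$, take $b=1$ and let $\bs v(\theta)$ be $\theta$ times the first basis vector.
\item[(B)] For Theorem~\ref{thm:low} with $K\le cL/\Lambda$, take $b=d$ and $\bs v(\bs\theta)=\bs\theta/\sqrt d$.
\item[(C)] For Theorem~\ref{thm:unc}, take $b=d/L$ and let $\sqrt d\,\bs v(\bs\theta)$ repeat each sign $L$ times in a row.
\end{itemize}
In every case the signals of a block span at most $\ell$ dimensions, and
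\begin{equation}\label{eq:wstar}
\frac\gamma G\,\bs w^*=\frac rN\sum_i\bs v(\bs\theta_i).
\end{equation}

Declare each cluster \emph{hidden} with probability $p$, independently of everything else. This does not affect the run of the protocol. Give the final estimator the following side information: $U$, the set of hidden clusters, the data of the other clusters, all $D_t$, all labels, and all gains except the labeled gains of clusters that are not hidden. Given this information, the outputs follow \eqref{eq:gmac}, with $i$ ranging over the hidden clusters and
\begin{equation}\label{eq:Sigma}
\bs g_{i,t}=\sum_{n\in\mathcal C_i}h_{n,t}\bs s_{n,t},\qquad
\Sigma_t=D_t+\sum_j\sigma_j^2\sum_{n\in\mathcal R_{j,t}}\bs s_{n,t}\bs s_{n,t}\T .
\end{equation}
Here $\mathcal R_{j,t}$ is the set of agents with label $j$ in clusters that are not hidden.

In Steps 3--5 we construct costs that satisfy \eqref{eq:cover} and
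\begin{equation}\label{eq:cost}
\E\sum_{i\text{ hidden}}\min(1,\rho_{i,t})\le C\Lambda^4p\,(pN_\ell+\ell).
\end{equation}
Fix a block and drop its index. Condition on $U$, all data, the past outputs and $D$. The signals are now fixed. The hidden set and the current labels and gains still have their original laws and are independent of each other.

\emph{Step 3: the noise available at each scale.} Choose $\eta>0$ with $\eta\sum_j\sigma_j^2q_jI\preceq D$. For each $j$, apply Lemma~\ref{lem:rew} to the signals of the clusters, with
\[
\tau_j=\frac{q_j}{32\Lambda},\qquad\tau'=\frac1{16\Lambda}.
\]
Select the minimizers measurably, and call the resulting matrix $\Gamma_j$.

We apply Lemma~\ref{lem:chern} twice, with $x$ there equal to $\Lambda$. First, since $p\le1/2$, the sum of $a_n\bs s_n\bs s_n\T$ over the clusters that are not hidden is at least $(\Gamma_j-\eta I)/4-\Gamma_j/16$. Second, each agent of these clusters has label $j$ with probability $q_j$. As $a_n\le1$,
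\[
\sum_{n\in\mathcal R_j}\bs s_n\bs s_n\T\succeq
\frac{q_j}2\Big(\frac{\Gamma_j-\eta I}4-\frac{\Gamma_j}{16}\Big)-\frac{q_j}{32}\Gamma_j
=\frac{q_j}{16}\Gamma_j-\frac{q_j\eta}8I .
\]
Put $V_j=\sigma_j^2q_j/16$. By \eqref{eq:Sigma}, except with probability $4\Lambda Le^{-\Lambda}$,
\begin{equation}\label{eq:avail}
\Sigma\succeq\sum_jV_j\Gamma_j .
\end{equation}
Note that $V_j=c2^{j(2-\alpha)}\Lambda^{-3/2}$ and $\tau_j/V_j=C4^{-j}$.

Call a cluster \emph{exposed} if it is marked at some scale, or if it contains an agent marked at scale $0$. There are at most $C\Lambda^2\ell$ exposed clusters. The \emph{depth} of an agent in any other cluster is the largest scale at which it is unmarked. An agent of depth $j$ has weight $1$ at scale $j$. Hence it satisfies $\bs s_n\bs s_n\T\preceq\tau_j\Gamma_j$, and the sum of $\bs s_n\bs s_n\T$ over all agents of depth $j$ is at most $\Gamma_j$.

Let $n_j$ be the number of agents of depth $j$. For $j<J$ these agents are marked at scale $j+1$, while $n_J\le N\le\ell2^{J\alpha}$. Therefore
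\begin{equation}\label{eq:nj}
n_j\le C\Lambda^{3/2}\ell\,2^{j\alpha},\qquad0\le j\le J .
\end{equation}

\emph{Step 4: the costs.} For a cluster that is not exposed, let $\mathcal C_{ij}$ be its set of agents of depth $j$. Put
\[
H_{ij}=\sum_{n\in\mathcal C_{ij}}|h_n|,\qquad
\bs g_{ij}=\sum_{n\in\mathcal C_{ij}}h_n\bs s_n,\qquad
Y_{ij}=\frac{\one\{i\text{ hidden}\}}{p+\tau_jH_{ij}}\sum_{n\in\mathcal C_{ij}}|h_n|\,\bs s_n\bs s_n\T .
\]
For fixed $j$ the $Y_{ij}$ are independent, $Y_{ij}\preceq\Gamma_j$, and $\sum_i\E Y_{ij}\preceq\E|h|\,\Gamma_j$. By Lemma~\ref{lem:chern}, except with probability $2\Lambda Le^{-\Lambda}$,
\begin{equation}\label{eq:Y}
\sum_iY_{ij}\preceq C_1\Lambda\Gamma_j\qquad\text{for all }j .
\end{equation}
Define
\[
\rho_{ij}=\frac{C_1\Lambda H_{ij}(p+\tau_jH_{ij})}{V_j},\qquad\rho_i=e^{-\Lambda}+\sum_j\rho_{ij}.
\]
Set $\rho_i=\infty$ for exposed clusters, and for all clusters if \eqref{eq:avail} or \eqref{eq:Y} fails. For hidden clusters these costs are functions of the side information, the data and the past outputs.

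Let $i$ be hidden with $\rho_i<\infty$. Omitting the terms with $H_{ij}=0$, two applications of the Cauchy--Schwarz inequality give
\[
\frac{\bs g_i\bs g_i\T}{\rho_i}\preceq\sum_j\frac{\bs g_{ij}\bs g_{ij}\T}{\rho_{ij}}\preceq\sum_j\frac{V_jY_{ij}}{C_1\Lambda}.
\]
Summing over $i$ and using \eqref{eq:Y} and \eqref{eq:avail} proves \eqref{eq:cover}.

\emph{Step 5: the expected cost.} Let $n=|\mathcal C_{ij}|$. Truncating the gains at $2^j$ and using \eqref{eq:trunc}, we get
\[
\E\min(1,4^{-j}H_{ij}^2)\le Cn2^{-j\alpha}+Cn(n-1)4^{-j}.
\]
The last term vanishes if $r=1$. It can be dropped if $n>2^{j\alpha}$, because the left side is at most $1$. In the remaining case $p=1/2$, and the term is at most $Cpn2^{-j(2-\alpha)}$. Since $\E H_{ij}\le Cn$, it follows that
\[
\E\min(1,\rho_{ij})\le C|\mathcal C_{ij}|\big(\Lambda^{5/2}p\,2^{-j(2-\alpha)}+\Lambda2^{-j\alpha}\big).
\]
Sum over $i$ and $j$ using \eqref{eq:nj}. Since $\alpha>1$,
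\[
\ell\sum_{j\le J}2^{j(2\alpha-2)}\le C\ell(N/\ell)^{2-2/\alpha}=CN_\ell ,
\]
so the sum is at most $C\Lambda^4(pN_\ell+\ell)$. The exposed clusters add at most $C\Lambda^2\ell$.

Neither the $\rho_{ij}$ nor the set of exposed clusters depends on the hidden set. Restricting to hidden clusters therefore multiplies these expectations by $p$. The failures of \eqref{eq:avail} and \eqref{eq:Y}, and the terms $e^{-\Lambda}$, add at most $7N\Lambda Le^{-\Lambda}\le p$. This proves \eqref{eq:cost}.

\emph{Step 6: conclusion.} We show that every estimator of $\sum_i\bs v(\bs\theta_i)$ has mean square error at least $pm/4$. We apply Lemma~\ref{lem:split} given the side information and then average. The expected number of hidden clusters is $pm$.

In case (A), $T=K$. By Lemma~\ref{lem:split}(a), \eqref{eq:cost} and \eqref{eq:par}, the mean square error is at least
\[
\tfrac34\big(pm-C\Lambda^4Kp(pN_\ell+\ell)\big)\ge pm/4
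\]
for small $c_0$. The energy constraint was not used.

In case (C), fix one of the $d/L$ sign positions. Reveal also all signs in the other positions, and the gains and interference of all blocks that carry them. The outputs of those blocks are then determined by the past, and only $K$ blocks remain. The calculation of case (A) gives the bound $pm/4$ for the sum of the signs in this position. Each position has weight $L/d$ in the squared norm, so the total is again at least $pm/4$.

In case (B), call the side information \emph{regular} if all revealed gains have size at most $e^{\Lambda/4}$ and all interference variances are at least $e^{-\Lambda}$. The interference has a bounded density, so a variance is below $u$ with probability at most $C\sqrt u$. Regularity therefore fails with probability at most
\[
CNTe^{-\Lambda/4}+CKd\,e^{-\Lambda/2}\le CN^{-4}\le p/4 .
\]
When it holds, the energy constraint gives $\bs g_{i,t}\T\Sigma_t^{-1}\bs g_{i,t}\le N^2Kd\,e^{3\Lambda/2}\le e^{2\Lambda}$. Apply Lemma~\ref{lem:split}(b), divide by $d$, and use $T=Kd/L$ and \eqref{eq:cost}. The mean square error is at least
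\[
pm\Big(\frac34-\frac{C\Lambda K}L-\frac{C\Lambda^5K(pN_L+L)}m\Big)\ge\frac{pm}4,
\]
by \eqref{eq:par} and $K\le cL/\Lambda$.

By \eqref{eq:wstar}, the normalized error, averaged over the instances, is in all cases at least
\[
\Big(\frac rN\Big)^2\frac{pm}4\ge\frac{rp}{8N}\ge\frac x{16N}=\frac{c_0}{16\Lambda^5KN_\ell}.
\]
Since $x\ge1/N$, the loss of $N^{-19}$ in Step 1 is at most half of this bound. The worst-case error is at least the average error, which proves both theorems.

\end{document}
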